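\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\oR}{\overline{R}}
\newcommand{\oF}{\overline{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Lipschitz Bandits without Exponentially Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Worst-case regret bounds for Lipschitz bandits on the $d$--dimensional unit
hypercube become informative only when the horizon $T$ is exponential in $d$.
We ask what can be achieved earlier on the class of Bubeck, Stoltz and Yu,
whose mean-payoff functions are $L$--Lipschitz and have Hessians bounded by
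$M$, both for the supremum norm. Without the Hessian bound, one can do
essentially no better than play the center, which loses $L/2$ per round. With
it, we determine the minimax regret together with its constant. For $L \leq 1$,
when $d \to \infty$ with $T/d^2 \to \infty$ and $\ln T = o(d)$, the minimax
regret per round converges to the value of a convex extremal problem on
functions of two variables. This value is $M/4$ when $M \leq L$, and
$L/2 - (\sqrt{5}-1)L^2/(4M)$ when $M \geq (1+\sqrt{5})L$. A single strategy
attains it for all $L$ and $M$ while knowing neither, although at these
horizons the Lipschitz constant cannot in general be estimated.
\end{abstract}

\section{Introduction}

A player in a stochastic bandit problem repeatedly selects an arm and observes
a noisy payoff from that arm only. Her regret after $T$ rounds compares what
she earned with what the best arm would have earned on average. When the arms
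are described by $d$ continuous parameters, she cannot try them all. She must
rely on the regularity of the mean-payoff function $f$, which maps each arm to
its expected payoff.
\smallskip

\noindent
\textbf{Bandits on the hypercube.}
The study of this setting goes back to~\cite{Agr95,Kle04}. If $f$ is
$L$--Lipschitz for the supremum norm, the minimax regret has order
$L^{d/(d+2)}\,T^{(d+1)/(d+2)}$ for large $T$. Bubeck, Stoltz and
Yu~\cite{BSY11} reached this order without knowing $L$ on the subclass
$\cF_{L,M}$ of functions whose Hessians are bounded by $M$ for the same norm.
They present the Hessian bound as a device for excluding pathological
functions, and use it to estimate $L$. Their choice of norm also makes their
leading constants independent of $d$. It therefore makes sense to fix $L$ and
$M$ and let the dimension grow.
\smallskip

\noindent
\textbf{A horizon out of reach.}
Always playing the center of the hypercube costs at most $L/2$ per round. When
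$\ln T = o(d)$, none of the worst-case bounds that we know of improves on this.
\begin{itemize}
\item The strategy of~\cite{BSY11} begins by sampling at least $3^d$ bins, and
$L^{d/(d+2)}\,T^{(d+1)/(d+2)}$ is equivalent to $LT$ at such horizons.
\item The later theory of adaptation~\cite{LC18,Had19,KLSZ20} shows that
unknown smoothness in general has a polynomial price. It concerns rates in $T$
for a fixed dimension.
\item Using second-order smoothness in full gives the rate $T^{(d+2)/(d+4)}$,
up to logarithmic factors~\cite{LWS21,Sin21}. This is again equivalent to $T$.
\item Instance-dependent bounds~\cite{KSU19,PP26} improve the rate only for
functions whose near-optimal sets have a favorable geometry.
\item A function of $\cF_{L,M}$ is within $M/8$ of an affine function, but the
general bounds for misspecified linear bandits multiply this error by
$\sqrt{d}$, see~\cite{LSW20}.
\end{itemize}

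\noindent
\textbf{What is the Hessian bound worth before then?}
We ask for the smallest regret per round that can be guaranteed on $\cF_{L,M}$
with polynomially many rounds. We also ask whether subexponentially many rounds
allow a smaller one, and whether $L$ and $M$ must be known.
\smallskip

\noindent
\textbf{Links with black-box optimization.}
Accurate global optimization of a smooth function requires exponentially many
evaluations~\cite{NY83}. Our question is at which accuracy this barrier begins.
Thresholds of this kind are known in submodular maximization, and we borrow two
ideas from that field. The first is to hide a random set of coordinates so that
every query sees a symmetric function; this is the symmetry gap method
of~\cite{FMV11,Von13}. The second is non-oblivious local search~\cite{FW14}. In
its continuous form, one follows a weighted average of the gradients along a
ray and analyzes the method through online linear
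optimization~\cite{ZDC22,PA24}. We combine these ideas with online gradient
ascent~\cite{Zin03} and with one-point gradient estimates as in~\cite{FKM05}.
The link between smoothness for the supremum norm and steps along the sign of
the gradient is discussed in~\cite{BPL20}.
\smallskip

\noindent
\textbf{Our contributions.}
We show that on $\cF_{L,M}$ the two ideas above are dual to each other. The
hard environments come from the feasible points of a convex problem on
functions of two variables, and the weights of the local search are its
Lagrange multipliers. Let $V(L,M)$ be the value of this problem. For
$L \leq 1$ and all $M$, we obtain the following limits for the minimax regret
per round as $d \to \infty$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & \ $T \ll d^2$ \ & \ $d^2 \ll T \leq e^{o(d)}$ \ \\ \hline
Lipschitz bound only & $L/2$ & $L/2$ \\
Lipschitz and Hessian bounds \ & $L/2$ & $V(L,M)$
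\end{tabular}
\end{center}
The three entries equal to $L/2$ follow from standard arguments, and the fourth
is our main result. We also solve the planar problem outside a bounded range of
ratios $M/L$:
\begin{equation}
\label{eq:value}
V(L,M) =
\begin{cases}
\ \dfrac{M}{4} & \text{if } M \leq L, \\[2ex]
\ \dfrac{L}{2} - \dfrac{\sqrt{5}-1}{4}\,\dfrac{L^2}{M} \quad
& \text{if } M \geq (1+\sqrt{5})\,L.
\end{cases}
\end{equation}
One strategy, which depends only on $d$ and $T$, attains $V(L,M)$ for every
pair $(L,M)$, including the pairs not covered by~\eqref{eq:value}.
\smallskip

\noindent
\textbf{Outline of the paper.}
Section~\ref{sec:set} defines the planar problem, states the lower bound
(Section~\ref{sec:LB}) and treats the elementary regimes
(Section~\ref{sec:easy}). Section~\ref{sec:main} proves~\eqref{eq:value} and
then presents the strategy and its analysis. The lower bound is proved in the
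appendix.

\section{Setting and notation}
\label{sec:set}

We center the unit hypercube at the origin and write $\cX = [-1/2,1/2]^d$. An
environment assigns to each $x \in \cX$ a distribution $\nu_x$ on $[0,1]$ with
mean $f(x)$. At round $t$ the player picks $I_t \in \cX$, using her past
observations and possibly some randomization, and receives an independent draw
from $\nu_{I_t}$.

\begin{assumption}
\label{ass:1}
{\rm
The function $f$ is twice differentiable and, for all $x \in \cX$ and
$y \in \R^d$,
\[
\| \nabla f(x) \|_1 \leq L
\qquad \text{and} \qquad
\bigl| y^{\top} H_f(x)\, y \bigr| \leq M \, \|y\|_\infty^2 \,.
\]
}
\end{assumption}

Given $L,M > 0$, these environments form the class\footnote{In~\cite{BSY11},
$L$ denotes the maximum of $\|\nabla f\|_1$; here it is an upper bound on it.
The Hessian condition is displayed there for $y \in [0,1]^d$ but is applied to
vectors with arbitrary signs, and we state it in the latter form.}
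$\cF_{L,M}$. The class $\cF_L$ only requires $f$ to be $L$--Lipschitz for the
$\ell^\infty$--norm. With $f^\star = \max f$, the expected regret and the
minimax regret per round on a class $\cF$ are
\[
\oR_T = \E\left[ \sum_{t=1}^T \bigl( f^\star - f(I_t) \bigr) \right]
\qquad \text{and} \qquad
\cR_{d,T}(\cF) = \inf_{\text{strategies}} \ \sup_{\cF} \ \frac{\oR_T}{T}\,.
\]
We will use the strategy INF~\cite{AB10,ABL11}. On $K$ arms with payoffs in
$[0,1]$, its expected regret over $T$ rounds is at most $2\sqrt{2TK}$.

We need a version of Assumption~\ref{ass:1} without second derivatives. Call a
$C^1$ function $g$ on a convex subset of a normed space \emph{regular} if,
along every segment traveled at unit speed, its derivative is bounded by $L$ in
absolute value and is $M$--Lipschitz. Such a function is $L$--Lipschitz and
satisfies
\begin{equation}
\label{eq:taylor}
\bigl| g(Q) - g(P) - \nabla g(P) \cdot (Q-P) \bigr|
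\leq \frac{M}{2}\, \|Q-P\|^2 .
\end{equation}
For a twice differentiable function on $(\cX,\ell^\infty)$, regularity is
equivalent to Assumption~\ref{ass:1}. Regularity is preserved by averages, by
$C^1$ limits, and by composition with affine $1$--Lipschitz maps.

On a convex polygon in the plane with the $\ell^1$--norm, we also have the
following.
\begin{itemize}
\item[(P1)] If $F$ has a Lipschitz gradient, first partial derivatives bounded
by $L$, and second partial derivatives bounded almost everywhere by $M$, then
$F$ is regular.
\item[(P2)] The partial derivatives of a regular function are $2M$--Lipschitz.
\end{itemize}
For a smooth $F(s,w)$, put $H(p,q) = p^2 F_{ss} + 2pq F_{sw} + q^2 F_{ww}$,
where subscripts denote partial derivatives. The second-order part of
regularity reads $|H(p,q)| \leq M(|p|+|q|)^2$. This gives (P1), and (P2)
follows from $4F_{sw} = H(1,1) - H(1,-1)$. The general case is obtained by
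mollifying in the interior and using the continuity of the gradient up to the
boundary.

\subsection{A planar problem and the minimax lower bound}
\label{sec:LB}

Let $\cP$ be the set of regular functions, for the $\ell^1$--norm, on the
triangle
\[
\Delta = \bigl\{ (s,w) \in \R^2 : \ w \geq 0, \ |s| + w \leq 1/2 \bigr\}.
\]
The \emph{gap} and the \emph{defect} of $F \in \cP$ are
\[
\Gamma(F) = F(0,1/2) - \max_{|s| \leq 1/2} F(s,0)
\qquad \text{and} \qquad
e_F(s) = F_w(s,0) - F_s(s,0)\,.
\]
We define
\begin{equation}
\label{eq:V}
V(L,M) = \sup \bigl\{ \Gamma(F) : \ F \in \cP, \ e_F \equiv 0 \bigr\}.
\end{equation}
This is the maximization of a concave functional over a convex set, and
$0 \leq V(L,M) \leq L/2$.

One may think of the base of $\Delta$ as a line through the center that the
player has found, and of the apex as the best arm. A zero defect means that the
gradients along the base do not distinguish the direction of the base from the
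direction of the best arm.

\begin{theorem}
\label{th:LB}
For all $0 < L \leq 1$, $M > 0$, $d \geq 2$ and $T \geq 1$,
\[
\cR_{d,T}(\cF_{L,M}) \geq V(L,M) - 9L \left( \frac{\ln(dT)}{d} \right)^{1/3}.
\]
This holds even if the payoffs are observed without noise.
\end{theorem}

The proof is in Appendix~\ref{sec:app}. The condition $L \leq 1$ only serves to
keep the values of the hard functions in $[0,1]$.

\subsection{When the center or a coarse grid is enough}
\label{sec:easy}

Playing the origin shows that
$\cR_{d,T}(\cF_{L,M}) \leq \cR_{d,T}(\cF_L) \leq L/2$. The standard arguments
below show that an asymptotic improvement needs both the Hessian bound and a
horizon of order at least $d^2$. They also show what a grid achieves beyond
$2^d$ rounds.

\begin{proposition}
\label{prop:easy}
Fix $0 < L \leq 1$ and $M > 0$.
\begin{enumerate}
\item[(i)] $\cR_{d,T}(\cF_L) \geq (1 - T\,2^{-d})\,L/2$.
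\item[(ii)] If $T/d^2 \to 0$, then $\cR_{d,T}(\cF_{L,M}) \to L/2$.
\item[(iii)] $\cR_{d,T}(\cF_{L,M}) \leq \min\{L/4,\,M/8\} + 2\sqrt{2^{d+1}/T}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) As $z$ ranges over the vertices of $\cX$, the functions
$L\,(1/2 - \|x-z\|_\infty)_+$ are positive on disjoint sets. A strategy that
observes only zeros visits at most $T$ of these sets. With noiseless payoffs
and $z$ drawn uniformly, it thus earns nothing with probability at least
$1 - T\,2^{-d}$.

(ii) This is the usual argument for linear bandits~\cite[Chapter~24]{LS20}. By
monotonicity in $L$ we may assume $L < 1$. Take Bernoulli payoffs with means
$1/2 + (L/d)\, z \cdot x$, where $z$ is uniform on $\{-1,1\}^d$. Flipping $z_j$
changes every mean by at most $L/d$. By the chain rule and Pinsker's
inequality, it changes the law of the history by at most
$\tau = (L/d)\sqrt{2T/(1-L^2)}$ in total variation. Hence
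$\E[z_j I_{t,j}] \leq \tau/2$ for all $t$ and $j$, and the regret per round is
at least $(1-\tau)L/2$.

(iii) Some point of $\{-1/4,1/4\}^d$ has mean payoff at least $f^\star - L/4$.
Next, a vertex nearest to a maximizer $x^\star$ differs from it by at most
$1/2$, and only in coordinates $j$ with $|x^\star_j| < 1/2$. For these,
$\partial_j f(x^\star) = 0$, so by~\eqref{eq:taylor} this vertex has mean
payoff at least $f^\star - M/8$. It remains to run INF on whichever of the two
sets of $2^d$ points has the better guarantee.
\qed
\end{proof}

\section{Attaining the minimax value knowing neither $L$ nor $M$}
\label{sec:main}

Let $x^\star$ be a maximizer of $f$ and let $z = 2x^\star$. For every
$v \in [-1,1]^d$, the function $(s,w) \mapsto f(sv + wz)$ belongs to $\cP$. Its
gap is the loss incurred by playing the best arm of the form $sv$ with
$|s| \leq 1/2$, and its defect is
\[
\nabla f(sv) \cdot (z - v)\,.
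\]
The player cannot evaluate this defect, since she does not know $z$. However,
any fixed linear combination of its values has the form of an instantaneous
regret against $z$ in online linear optimization. She can therefore keep its
average below any positive level. We first show that one well-chosen
combination is enough.

\subsection{Some preliminary results on the planar problem}

For a finite signed measure $\mu$ on $[-1/2,1/2]$, with total variation norm
$\|\mu\|$, let
\[
W(\mu) = \sup_{F \in \cP} \left\{ \Gamma(F) - \int e_F \dd\mu \right\}.
\]
This quantity depends on $L$ and $M$ through $\cP$, and $W(\mu) \geq V(L,M)$.
Call $\mu$ \emph{rational} if it is a nonzero finite combination of Dirac
masses with rational locations and weights.

\begin{lemma}
\label{lm:dual}
The infimum of $W(\mu)$ over all rational $\mu$ equals $V(L,M)$.
\end{lemma}

\begin{proof}
Adding a constant to $F$ changes neither $\Gamma(F)$ nor $e_F$, so we may work
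in $\cP_0 = \{ F \in \cP : F(0,0) = 0 \}$. This set is convex. By (P2) and the
Arzel\`a--Ascoli theorem, it is compact in $C^1(\Delta)$. The function
$\Gamma(F) - \int e_F \dd\mu$ is concave and continuous in $F$. It is affine
and continuous in $\mu$ on the normed space of finitely supported measures.

Sion's theorem~\cite{Sio58} permits the exchange of supremum and infimum for a
separately continuous concave--convex function on a product of convex sets, one
of which is compact. Thus
\[
\inf_\mu W(\mu)
= \sup_{F \in \cP_0} \, \inf_\mu \left\{ \Gamma(F) - \int e_F \dd\mu \right\}
= V(L,M)\,,
\]
because the inner infimum is $-\infty$ unless $e_F \equiv 0$. Finally, all
defects are bounded by $2L$ and are $4M$--Lipschitz. Hence $W$ is continuous in
the locations and weights of the atoms, which may be taken rational.
\qed
\end{proof}

We now exhibit optimal measures. From here on,
\[
\varphi = \frac{\sqrt{5}+1}{2}
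\qquad \text{and} \qquad
\lambda = \frac{\sqrt{5}-1}{2}\,,
\]
so that $\varphi = 1 + \lambda = 1/\lambda$ and $\lambda + \lambda^2 = 1$. For
$0 < \ell \leq \lambda/2$, define a positive measure $\mu_\ell$ on
$[-\ell, \lambda\ell]$ by
\[
\int e \dd\mu_\ell
= \varphi\,\ell \int_0^1 t^{\varphi}\, e\bigl( \ell(\varphi t - 1) \bigr) \dd t
\]
for all continuous functions $e$. Its mass is $\lambda\ell \leq 1/2$.

\begin{lemma}
\label{lm:upper}
For $0 < r \leq 1/2$ and $0 < \ell \leq \lambda/2$,
\[
W(r\,\delta_0) \leq \frac{L}{2} - Lr + Mr^2
\qquad \text{and} \qquad
W(\mu_\ell) \leq \frac{L}{2} - \lambda \left( L\ell - \frac{M\ell^2}{2} \right).
\]
\end{lemma}

\begin{proof}
Let $F \in \cP$. Two applications of~\eqref{eq:taylor} at the origin give
\[
F(0,r) - F(r,0) \leq r\,e_F(0) + Mr^2 .
\]
Since $F(0,1/2) \leq F(0,r) + L(1/2 - r)$, the first bound follows.

For the second one, let $t \in [0,1]$ and $s_t = \ell(\varphi t - 1)$, and
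consider the points
\[
A_t = \bigl( \ell(t-1),\, \ell t \bigr), \qquad
B_t = ( s_t,\, \ell t ), \qquad
C_t = ( s_t,\, 0 )\,.
\]
Their $\ell^1$--norms are convex in $t$ and at most $\varphi\ell \leq 1/2$ for
$t \in \{0,1\}$, so they all lie in $\Delta$. We have
$B_t - A_t = (\lambda\ell t, 0)$ and $B_t - C_t = (0,\ell t)$.
By~\eqref{eq:taylor},
\begin{align*}
F(B_t) & \geq F(A_t) + \lambda\ell t\, F_s(A_t) - \frac{M}{2}\,\lambda^2\ell^2t^2, \\
F(B_t) & \leq F(C_t) + \ell t \bigl( F_s(C_t) + e_F(s_t) \bigr)
+ \frac{M}{2}\,\ell^2t^2 .
\end{align*}
Put $g(t) = F(A_t) - F(C_t)$. As $\lambda\varphi = 1$,
\[
\lambda t\, g'(t)
= \lambda\ell t\, F_s(A_t) + \lambda\ell t\, F_w(A_t) - \ell t\, F_s(C_t)\,.
\]
Comparing the two bounds on $F(B_t)$ and using $F_w \leq L$, we obtain
\[
g(t) + \lambda t\, g'(t)
\leq \lambda L\ell\, t + \frac{1+\lambda^2}{2}\, M\ell^2 t^2 + \ell t\, e_F(s_t)\,.
\]
After multiplication by $\varphi\, t^{\varphi-1}$, the left-hand side is the
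derivative of $t^\varphi g(t)$. We integrate over $[0,1]$ and use the
identities $1/(\varphi+1) = \lambda^2$ and
$(1+\lambda^2)\varphi/(\varphi+2) = \lambda$. This gives
\[
F(0,\ell) - F(\lambda\ell,0) = g(1)
\leq \lambda^2 L\ell + \frac{\lambda}{2}\, M\ell^2 + \int e_F \dd\mu_\ell\,.
\]
To conclude, note that $\Gamma(F) \leq g(1) + L(1/2-\ell)$ and
$\lambda^2 - 1 = -\lambda$.
\qed
\end{proof}

The next lemma constructs functions that match these bounds.

\begin{lemma}
\label{lm:lower}
We have
\begin{align*}
V(L,M) & \geq \frac{M}{4} - \frac{(M-L)_+^2}{2M} && \text{if } M \leq 2L, \\
V(L,M) & \geq \frac{L}{2} - \frac{\lambda L^2}{2M} && \text{if } M \geq 2\lambda L.
\end{align*}
\end{lemma}

\begin{proof}
Suppose that $M \leq 2L$. Let $c = \min\{ M/2,\, L - M/2 \} \geq 0$ and
\[
F(s,w) = c\,(s+w) - \frac{M}{2}\,(s+w)^2 + Mw^2 .
\]
The derivatives $F_s = c - M(s+w)$ and $F_w = c - M(s-w)$ agree when $w = 0$,
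and are bounded on $\Delta$ by $c + M/2 \leq L$. The second partial derivatives
equal $\pm M$. So $F$ is feasible in~\eqref{eq:V} by (P1), and
\[
\Gamma(F) = \frac{c}{2} + \frac{M}{8} - \frac{c^2}{2M}
= \frac{M}{4} - \frac{(M/2-c)^2}{2M}\,,
\]
which is the first bound.

For the second bound we begin with $L = M = 1$, on the half-plane $w \geq 0$.
Let
\[
y(s) =
\begin{cases}
0 & \text{if } s \leq -1, \\
\lambda(1+s) & \text{if } -1 \leq s \leq \lambda, \\
\varphi - \lambda\, e^{\lambda - s} \quad & \text{if } s \geq \lambda.
\end{cases}
\]
This function is continuous, is $C^1$ except at $-1$, and has $y(\lambda) = 1$.
Outside $\{-1,\lambda\}$ it satisfies
\begin{equation}
\label{eq:y}
0 \leq y' \leq \lambda, \qquad -\lambda \leq y'' \leq 0, \qquad
0 \leq y \leq \varphi - y' .
\end{equation}
Define
\[
\Phi(s,w) = \int_0^s \bigl( 1 - y(u) \bigr) \dd u
+ \int_0^w \Bigl( 1 - \bigl( y(s) - u \bigr)_+ \Bigr) \dd u\,.
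\]
With $y$ and its derivatives evaluated at $s$,
\[
\Phi_s = 1 - y - y' \min\{w,y\}
\qquad \text{and} \qquad
\Phi_w = 1 - (y-w)_+\,.
\]
These derivatives agree when $w = 0$. They are continuous, including at
$s = -1$, because $y(-1) = 0$. They lie in $[-1,1]$, because~\eqref{eq:y} gives
$y(1+y') \leq (\varphi+1)^2/4 < 2$. Off a finite union of curves,
\[
( \Phi_{ss},\, \Phi_{sw},\, \Phi_{ww} ) =
\begin{cases}
( -y' - wy'',\ -y',\ 1 ) & \text{if } w < y, \\
\bigl( -y' - (y')^2 - yy'',\ 0,\ 0 \bigr) \quad & \text{if } w > y.
\end{cases}
\]
In both cases~\eqref{eq:y} yields
$-1 = -\lambda - \lambda^2 \leq \Phi_{ss} \leq \varphi\lambda = 1$. Thus the
gradient of $\Phi$ is Lipschitz, and all second partial derivatives lie in
$[-1,1]$ almost everywhere.

The function $\Phi(\cdot,0)$ is maximal at $s = \lambda$, where it equals
$\lambda(1-\lambda)/2$. For $R \geq y(0) = \lambda$ we have
$\Phi(0,R) = R - \lambda^2/2$, and therefore
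\[
\Phi(0,R) - \max_{s \in \R} \Phi(s,0) = R - \frac{\lambda}{2}\,.
\]
For general $L$ and $M$, the function $F(s,w) = (L^2/M)\,\Phi(Ms/L,\, Mw/L)$ is
feasible in~\eqref{eq:V} by (P1). Taking $R = M/(2L) \geq \lambda$ gives the
second bound.
\qed
\end{proof}

\begin{corollary}
\label{cor:V}
Formula~\eqref{eq:value} holds. Moreover, for all $M \geq L$,
\begin{equation}
\label{eq:between}
\frac{L}{2} - \frac{\sqrt{5}-1}{4}\,\frac{L^2}{M}
\ \leq \ V(L,M) \ \leq \
\frac{L}{2} - \frac{1}{4}\,\frac{L^2}{M}\,.
\end{equation}
\end{corollary}

\begin{proof}
For the upper bounds, apply Lemma~\ref{lm:upper} with
$r = \min\{1/2,\, L/(2M)\}$ or with $\ell = L/M$. The latter choice is allowed
exactly when $M \geq (1+\sqrt{5})L$. The lower bounds are those of
Lemma~\ref{lm:lower}. When $L \leq M \leq 2\lambda L$, its first bound equals
$L/2 - \bigl( 1 + (M/L-1)^2 \bigr) L^2/(4M)$, and
$1 + (M/L-1)^2 \leq 1.06 < \sqrt{5}-1$.
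\qed
\end{proof}

\subsection{A two-phase strategy}

The strategy is given in Figure~\ref{fig:strat}. For each measure in a short
list, its first phase computes a sequence of directions by stochastic online
gradient ascent. Its second phase uses INF to select one of these sequences and
a signed distance from the center.

Fix once and for all an enumeration $\mu^{(1)}, \mu^{(2)}, \ldots$ of the
rational measures. For $n \geq 2$, the list $\cM_n$ consists of the Dirac mass
$\delta_0$, the measures $\mu_\ell$ for which $\ell \leq \lambda/2$ is a
positive integer multiple of $1/n$, and $\mu^{(1)},\ldots,\mu^{(n)}$. It has at
most $2n$ elements and depends on neither $L$ nor $M$.

\begin{figure}[t]
\rule{\linewidth}{.5pt}
{\small
\emph{Parameters}: a horizon $T \geq 64\,d^2$. Set
$n = \bigl\lfloor (T/d^2)^{1/6} \bigr\rfloor$, \ $h = 1/n$ \ and \ $N = d^2 n^4$.
\medskip

\emph{Pure exploration phase}: \smallskip \\
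For each $\mu \in \cM_n$, start from $v_1^\mu = 0$ and repeat for
$i = 1,\ldots,N$:
\begin{enumerate}
\item Draw $s$ from $|\mu|/\|\mu\|$, and let $\sigma \in \{-1,1\}$ be the sign
of $\mu$ at $s$.
\item Draw $\xi \in \cX$ with independent coordinates of density
$q(u) = 2\cos^2(\pi u)$.
\item Pull the arm $(1-h)\,s\,v_i^\mu + h\,\xi$ and observe the payoff $Y$.
\item Put $u_i^\mu = \sigma\,Y \bigl( \tan(\pi\xi_1), \ldots, \tan(\pi\xi_d) \bigr)$.
\item Let $v_{i+1}^\mu$ be the Euclidean projection of
$v_i^\mu + u_i^\mu/\sqrt{N}$ onto $[-1,1]^d$.
\end{enumerate}
\medskip

\emph{Exploration--exploitation phase}: \smallskip \\
In the remaining rounds, run INF on the pairs $(\mu,s)$ with $\mu \in \cM_n$
and $s \in \{ -1/2,\, -1/2+h,\, \ldots,\, 1/2 \}$. When it selects $(\mu,s)$:
\begin{enumerate}
\item Draw $i$ uniformly in $\{1,\ldots,N\}$.
\item Pull the arm $s\,v_i^\mu$ and pass the payoff to INF.
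\end{enumerate}
}
\rule{\linewidth}{.5pt}
\caption{\label{fig:strat} A strategy that uses neither $L$ nor $M$.}
\end{figure}

Fix an environment in $\cF_{L,M}$, and recall that
$z = 2x^\star \in [-1,1]^d$. With $\xi$ as in the figure, the smoothed function
\[
f_h(x) = \E\Bigl[ f\bigl( (1-h)x + h\xi \bigr) \Bigr]
\]
is regular on $(\cX,\ell^\infty)$ and satisfies $|f_h - f| \leq Lh$. For
$\mu \in \cM_n$, define the random function
\[
\oF^\mu(s,w) = \frac{1}{N} \sum_{i=1}^N f_h\bigl( s\,v_i^\mu + w\,z \bigr)\,.
\]
Each map $(s,w) \mapsto s\,v_i^\mu + w\,z$ sends $\Delta$ into $\cX$ and is
$1$--Lipschitz from $\ell^1$ to $\ell^\infty$. Hence $\oF^\mu \in \cP$. The
first phase controls the defect of this function.

\begin{lemma}
\label{lm:defect}
For every $\mu \in \cM_n$,
\[
\E\left[ \int e_{\oF^\mu} \dd\mu \right] \leq \frac{2\pi\,\|\mu\|}{n}\,.
\]
\end{lemma}

\begin{proof}
We drop the superscript $\mu$. The density $q$ vanishes at $\pm 1/2$ and
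satisfies $q'(u) = -2\pi \tan(\pi u)\, q(u)$. Integrating by parts in $\xi_j$,
we get for all $x \in \cX$
\[
\E\Bigl[ f\bigl( (1-h)x + h\xi \bigr) \tan(\pi\xi_j) \Bigr]
= \frac{h}{2\pi(1-h)}\, \partial_j f_h(x)\,.
\]
It follows that
\begin{equation}
\label{eq:unbiased}
\E[\, u_i \mid v_i \,]
= \frac{h}{2\pi(1-h)\|\mu\|} \int \nabla f_h(s\,v_i) \dd\mu(s)\,.
\end{equation}
Also $\E[\tan^2(\pi\xi_j)] = \int_{-1/2}^{1/2} 2\sin^2(\pi u) \dd u = 1$, so
$\E\|u_i\|_2^2 \leq d$.

The projection does not increase the distance to $z$. Therefore
\[
\|v_{i+1} - z\|_2^2
\leq \|v_i - z\|_2^2 - \frac{2}{\sqrt{N}}\, u_i \cdot (z - v_i)
+ \frac{\|u_i\|_2^2}{N}\,.
\]
Summing over $i$ and using $\|z\|_2^2 \leq d$ gives
\begin{equation}
\label{eq:ogd}
\E\left[ \sum_{i=1}^N u_i \cdot (z - v_i) \right] \leq d\sqrt{N}\,.
\end{equation}
Since $e_{\oF}(s) = N^{-1} \sum_i \nabla f_h(s\,v_i) \cdot (z - v_i)$,
equations~\eqref{eq:unbiased} and~\eqref{eq:ogd} bound the expectation in the
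statement by $2\pi\|\mu\|\, d/(h\sqrt{N}) = 2\pi\|\mu\|/n$.
\qed
\end{proof}

\begin{lemma}
\label{lm:regret}
For every $\mu \in \cM_n$ and every $c > 0$, the strategy of
Figure~\ref{fig:strat} satisfies
\[
\sup_{\cF_{L,M}} \frac{\oR_T}{T} \leq W(c\mu) + \frac{5 + 3L + 7\,\|c\mu\|}{n}\,.
\]
\end{lemma}

\begin{proof}
The first phase lasts at most $2nN = 2d^2n^5 \leq 2T/n$ rounds, and each of
them costs at most $1$.

Condition on this phase. The second one is then a stochastic bandit problem
with at most $2n(n+1) \leq 3n^2$ arms, in which the pair $(\mu,s)$ has mean
$N^{-1} \sum_i f(s\,v_i^\mu) \geq \oF^\mu(s,0) - Lh$. As $\sqrt{T} \geq n^3$
and $n \geq 2$, the regret of INF against the best pair is at most
$2\sqrt{6}\, n\sqrt{T} \leq 3T/n$.

Let $D \geq 0$ be the difference between $f^\star$ and the mean of the best
pair. Every $s \in [-1/2,1/2]$ is within $h$ of the grid, and
$\oF^\mu(0,1/2) = f_h(x^\star) \geq f^\star - Lh$. Hence
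\[
D \leq \Gamma\bigl( \oF^\mu \bigr) + 3Lh
\leq W(c\mu) + c \int e_{\oF^\mu} \dd\mu + \frac{3L}{n}\,.
\]
Since $\oR_T \leq 5T/n + T\,\E[D]$, Lemma~\ref{lm:defect} gives the claim.
\qed
\end{proof}

This leads to the main result.

\begin{theorem}
\label{th:main}
For all $L,M > 0$ there is a sequence $\eps_n(L,M) \to 0$, independent of $d$,
such that the strategy of Figure~\ref{fig:strat} satisfies, for all $d \geq 1$
and $T \geq 64\,d^2$,
\begin{equation}
\label{eq:main}
\sup_{\cF_{L,M}} \oR_T \leq T \bigl( V(L,M) + \eps_n(L,M) \bigr),
\qquad \text{where } n = \bigl\lfloor (T/d^2)^{1/6} \bigr\rfloor .
\end{equation}
If $M \leq L$ or $M \geq (1+\sqrt{5})L$, then $V(L,M)$ is given
by~\eqref{eq:value} and one can take $\eps_n(L,M) = (9+4L)/n$.

Consequently, if $L \leq 1$ and the horizons $T_d$ satisfy
$T_d/d^2 \to \infty$ and $(\ln T_d)/d \to 0$, then for every $M > 0$,
\begin{equation}
\label{eq:limit}
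\lim_{d \to \infty} \cR_{d,T_d}(\cF_{L,M}) = V(L,M)\,,
\end{equation}
and this strategy attains the limit for all such pairs $(L,M)$ at once.
\end{theorem}

Thus, for $L \leq 1$, a regret of $V(L,M) + \eps$ per round is reached in
$O(d^2)$ rounds, with a constant depending on $\eps$, $L$ and $M$. By
Theorem~\ref{th:LB}, a regret of $V(L,M) - \eps$ per round needs at least
$d^{-1} \exp\bigl( (\eps/(9L))^3 d \bigr)$ rounds, even without noise.

\begin{remark}
Adaptation at these horizons cannot rest on an estimate of the Lipschitz
constant, as it does in~\cite{BSY11}. Let $L \leq 1$ and $M \geq 2L$. The
function $F(s,w) = \int_0^w \min\{L,Mu\} \dd u$ is feasible in~\eqref{eq:V},
vanishes on the base, and has gap $L/2 - L^2/(2M) \geq L/4$. When
$\ln T = o(d)$, the appendix turns it into environments with Lipschitz constant
at least $L/2 - o(1)$ that, with probability tending to $1$, produce the same
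observations as the zero function. By~\eqref{eq:between}, this gap is strictly
smaller than $V(L,M)$. The harder functions of Lemma~\ref{lm:lower} hide the
best arm on a visible slope, which gives the hidden ascent a head start.
\end{remark}

\begin{remark}
Some questions remain. For $L < M < (1+\sqrt{5})L$, the limit~\eqref{eq:limit}
holds and lies in the interval~\eqref{eq:between}, but we have no closed form
for it and no explicit rate. For $L > 1$ we prove only the upper bound. The
exponent $1/6$ in~\eqref{eq:main} has not been optimized. Finally, we do not
determine the limit when $T = e^{\rho d}$ with $\rho > 0$ fixed.
Proposition~\ref{prop:easy} and Corollary~\ref{cor:V} show that the regret per
round falls strictly below $V(L,M)$ when $\rho > \ln 2$.
\end{remark}

\begin{proof}[of Theorem~\ref{th:main}]
By Lemma~\ref{lm:regret}, inequality~\eqref{eq:main} holds with
\[
\eps_n(L,M) = \min_{j \leq n} \left\{ W\bigl( \mu^{(j)} \bigr) - V(L,M)
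+ \frac{5 + 3L + 7\,\|\mu^{(j)}\|}{n} \right\}.
\]
This quantity does not depend on $d$, and it tends to $0$ by
Lemma~\ref{lm:dual}.

If $M \leq L$, Lemma~\ref{lm:upper} gives $W(\delta_0/2) \leq M/4 = V(L,M)$. If
$M \geq (1+\sqrt{5})L$, let $\ell = \lfloor nL/M \rfloor / n \leq \lambda/2$.
When $\ell > 0$, we have $\mu_\ell \in \cM_n$, and since $M\ell \leq L$,
\[
W(\mu_\ell) \leq \frac{L}{2} - \frac{\lambda L\ell}{2} \leq V(L,M) + \frac{L}{n}\,.
\]
When $\ell = 0$, we have $L/M < 1/n$, and the choice $r = L/(2M)$ gives
$W(r\,\delta_0) \leq L/2 \leq V(L,M) + L/n$. All the measures just used have
mass at most $1/2$. Lemma~\ref{lm:regret} therefore yields~\eqref{eq:main} with
$\eps_n(L,M) = (9+4L)/n$ in these cases.

The limit~\eqref{eq:limit} follows from~\eqref{eq:main} and
Theorem~\ref{th:LB}.
\qed
\end{proof}

\appendix

\section{Proof of Theorem~\ref{th:LB}}
\label{sec:app}

\begin{proof}
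Let $\theta = \bigl( \ln(dT)/d \bigr)^{1/3}$. Since $d \geq 2$, we have
$\theta \geq 1/d$. Fix $F \in \cP$ with $e_F \equiv 0$. It suffices to prove
the bound with $\Gamma(F)$ in place of $V(L,M)$, and we may assume that
$\Gamma(F) > 9L\theta$. As $\Gamma(F) \leq L/2$, this implies $\theta < 1/8$.
\medskip

\emph{Extension to a square.}
Let $\beta(s) = F(s,0)$. Extend $F$ to the set $|s| + |w| \leq 1/2$ by putting
$F(s,w) = \beta(s+w)$ for $w \leq 0$. The new piece is regular, being the
composition of $F$ with the $1$--Lipschitz map $(s,w) \mapsto (s+w,0)$. Its
gradient on the base is $\bigl( \beta'(s), \beta'(s) \bigr)$, which agrees with
that of $F$ because $e_F \equiv 0$. The extension is therefore $C^1$, and
splitting a segment where it meets the base shows that it is regular.

The map $(a,b) \mapsto \bigl( (a+b)/2,\, (a-b)/2 \bigr)$ is an isometry from
$\ell^\infty$ to $\ell^1$. So
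\[
G(a,b) = F\left( \frac{a+b}{2},\, \frac{a-b}{2} \right)
\]
is regular on $[-1/2,1/2]^2$ for the $\ell^\infty$--norm, and
\[
G(a,b) = \beta(a) \ \text{ if } b \geq a,
\qquad
G(1/2,-1/2) = \max \beta + \Gamma(F)\,.
\]
The oscillation of $G$ is at most $L \leq 1$. After adding a constant to $F$,
we may assume that $G$ takes values in $[0,1]$.
\medskip

\emph{Shifting and smoothing.}
Let $\zeta$ have a smooth density with compact support in $(-1,1)^2$, let
$\kappa = 1 - 8\theta$, and put
\[
\widetilde{G}(a,b)
= \E\Bigl[ G\bigl( \kappa a + \theta\zeta_1,\ \kappa b + 3\theta + \theta\zeta_2 \bigr) \Bigr].
\]
For $(a,b)$ in the square, the arguments of $G$ stay in the square. Thus
$\widetilde{G}$ is smooth, is regular, and takes values in $[0,1]$. If
$b \geq a - \theta$, the second argument is at least the first, so that
\begin{equation}
\label{eq:flat}
\widetilde{G}(a,b) = \widetilde{\beta}(a),
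\qquad \text{where} \quad
\widetilde{\beta}(a) = \E\bigl[ \beta(\kappa a + \theta\zeta_1) \bigr]
\leq \max \beta\,.
\end{equation}

\emph{The environments.}
Let $k = \lceil \theta d \rceil \leq 2\theta d$, and draw
$J = (J_1,\ldots,J_k)$ with independent entries uniform on $\{1,\ldots,d\}$.
For $x \in \cX$, set
\[
a(x) = \frac{1}{d} \sum_{j=1}^d x_j\,, \qquad
b(x) = \frac{1}{k} \sum_{i=1}^k x_{J_i}\,, \qquad
f_J(x) = \widetilde{G}\bigl( a(x), b(x) \bigr)\,.
\]
The map $x \mapsto \bigl( a(x), b(x) \bigr)$ is linear and $1$--Lipschitz for
the $\ell^\infty$--norms. Hence the noiseless environment with mean-payoff
function $f_J$ belongs to $\cF_{L,M}$.

Consider the vertex whose coordinates equal $-1/2$ at the indices in $J$ and
$1/2$ elsewhere. There $b = -1/2$ and $a \geq 1/2 - 2\theta$, so the arguments
of $G$ in the definition of $\widetilde{G}$ are within $8\theta$ of
$(1/2,-1/2)$. It follows that
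\begin{equation}
\label{eq:top}
f_J^\star \geq \max \beta + \Gamma(F) - 8L\theta\,.
\end{equation}

\emph{The indices stay hidden.}
Run any strategy against the noiseless environment
$f_0(x) = \widetilde{\beta}\bigl( a(x) \bigr)$. The arms $I_1,\ldots,I_T$ that
it pulls are independent of $J$. For a fixed $x$, the variable $b(x)$ is an
average of $k$ independent variables in $[-1/2,1/2]$ with mean $a(x)$. By
Hoeffding's inequality and a union bound, the probability that
$b(I_t) < a(I_t) - \theta$ for some $t \leq T$ is at most
\[
T e^{-2k\theta^2} \leq T e^{-2d\theta^3} = \frac{1}{d^2\,T} \leq \theta\,.
\]
Outside this event, \eqref{eq:flat} gives $f_J(I_t) = f_0(I_t)$ for all $t$. By
induction on $t$, the strategy then pulls the same arms against $f_J$ as
against $f_0$ when it uses the same randomization. By~\eqref{eq:flat}
and~\eqref{eq:top}, each of these pulls costs at least $\Gamma(F) - 8L\theta$.
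On the exceptional event, the cost of each pull is nonnegative.

Averaged over $J$, the regret per round is therefore at least
\[
(1-\theta) \bigl( \Gamma(F) - 8L\theta \bigr) \geq \Gamma(F) - 9L\theta\,,
\]
and some value of $J$ gives at least this average.
\qed
\end{proof}

\end{document}
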